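# A Short Proof of Linear Convergence for Sparsified Collaborative Rotation Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian and How proved that their collaborative rotation averaging algorithm, which replaces the Hessian by a sparsified graph Laplacian, converges linearly to a global minimizer up to a common rotation. Their theorem assumes a connected graph, small measurement noise, accurate sparsification, zero-mean updates, and an initial guess near the minimizer. We give a short, self-contained proof under the same assumptions, for geodesic and chordal costs in two and three dimensions. The convergence argument consists of one Taylor expansion at the current iterate and the fact that the exponential map of the rotation group is 1-Lipschitz. It needs no formula for the Hessian at nonzero residuals and no calculus on the quotient manifold. The resulting bound on the convergence factor is at most half of the original one. A short corollary gives local geometric convergence whenever the Hessian and sparsification error parameters sum to less than $\log 2$.

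## I. Introduction

Rotation averaging recovers orientations from noisy relative measurements, and is a basic step in multi-robot mapping and structure-from-motion. Tian and How [1] designed a server-client algorithm for it that approximates Newton's method in two stages. The Hessian is replaced by a graph Laplacian, with spectral error $\delta$. Each robot then sparsifies its Schur complement of that Laplacian, with spectral error $\epsilon$. Their main theorem [1, Theorem 3] gives local linear convergence, at small noise, whenever

$$\gamma(\delta+\epsilon)<1,\qquad \gamma(t)\triangleq 2\sqrt{\kappa_H}\,c(t),\qquad c(t)\triangleq\sqrt{1+e^{2t}-2e^{-t}}. \tag{1}$$

Here $\kappa_H$ bounds the condition number of the Hessian, and $\gamma(\delta+\epsilon)$ bounds the asymptotic convergence factor.

The proof in [1] is the only earlier one we know. It has three substantial parts:

1. It derives the Hessian of each edge term in closed form and computes its limit for each cost.
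2. It proves a convergence theorem for approximate Newton methods on general manifolds, working in normal coordinates at the solution.
3. It transfers the iteration, gradient, Hessian and preconditioner to a quotient manifold through horizontal lifts.

We show that all three can be avoided. The first is replaced by continuity in the residuals, since at zero residual the quadratic part of the cost is the Laplacian form. For the other two, write the nearest equivalent minimizer as $\mathrm{Exp}(x)R$, where $R$ is the current iterate. After any update $u$, the distance to the solution is at most $\|x-u\|$. Applied to common rotations, this inequality shows that $x$ has zero mean. Applied to the algorithm's update, it reduces convergence to linear algebra.

**Contributions.** Under the noise, initialization and zero-mean assumptions of [1]:

- We prove [1, Theorem 3], including the Hessian and solver guarantees on which it rests, without using any result of [1].
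- We obtain the convergence factor bound $\sqrt{\kappa_H}(e^{\delta+\epsilon}-1)\le\gamma(\delta+\epsilon)/2$, and need only this smaller number to be below one. The rate is printed as an equality in [1] but must be read as an upper bound (Remark 1).
- We deduce local geometric convergence when $\delta+\epsilon<\log2$, and show that this threshold cannot be raised.

**Paper Organization.** Sec. II discusses earlier work and Sec. III states the problem. Sec. IV gives the Hessian approximation, and Sec. V gives the algorithm and its guarantees. The proofs are in Appendices I–IV.

### Notations and Preliminaries

**Linear Algebra and Spectral Approximation.** For $A\succeq0$, let $A^\dagger$ be its pseudoinverse and let $\|X\|_A^2\triangleq\operatorname{tr}(X^\top AX)$. We write $A\approx_t B$ if $e^{-t}B\preceq A\preceq e^tB$. This relation is symmetric, and its parameters add under composition. Positive semidefinite matrices related in this way have the same kernel.

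**Graph Theory.** The Laplacian $L$ of a graph on $n$ vertices with weights $w_{ij}>0$ is the symmetric matrix with $y^\top Ly=\sum_{(i,j)}w_{ij}(y_i-y_j)^2$. For a connected graph, its eigenvalues satisfy $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, and its kernel consists of the constant vectors.

**The Rotation Group.** Let $d\in\{2,3\}$ and $p=d(d-1)/2$. For $a\in\mathbb R^p$, let $[a]_\times$ be the usual skew-symmetric matrix, so that $\|[a]_\times\|_F^2=2\|a\|^2$. Put $\mathrm{Exp}(a)\triangleq\exp([a]_\times)$, and let $\mathrm{Log}$ return a preimage of least norm. The Riemannian norm on $\mathrm{SO}(d)$ is $\|\cdot\|_F/\sqrt2$. Its distance is the rotation angle $\mathbf d(A,B)=\|\mathrm{Log}(A^\top B)\|\in[0,\pi]$, which is invariant under left and right multiplication.

On $\mathrm{SO}(d)^n$ we use $\mathbf d(R,R')^2=\sum_i\mathbf d(R_i,R_i')^2$. For $v=(v_1,\dots,v_n)\in\mathbb R^{pn}$, we abbreviate $(\mathrm{Exp}(v_i)R_i)_{i=1}^n$ by $\mathrm{Exp}(v)R$.

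## II. Related Works

### A. Graph Structure in Rotation Averaging

Averaging relative rotations by linear solves in the Lie algebra goes back to Govindu [2]. For the chordal cost, [1] credits the unsparsified Laplacian iteration to Nasiri *et al.* [3]. Tron [4] computed the Hessian used in [1]. Wilson, Bindel and Snavely [5] and Wilson and Bindel [6] compared the geodesic Hessian with Laplacians to obtain explicit conditions for local convexity. The approximation theorem of [1] asserts only that a noise threshold exists, so continuity is enough to prove it. Our bound on the residuals at a minimizer, by comparison with the ground truth, is the argument of [1].

### B. Newton Methods on Manifolds

The analysis in [1] adapts the coordinate proof of Absil, Mahony and Sepulchre [7, Theorem 6.3.2]. Ours is closer to that of Dedieu, Priouret and Malajovich [8, Remark 1.1 and the proof of Theorem 1.3]. They compare the Newton step with the solution in the tangent space at the current iterate, and note that the exponential map is nonexpansive in nonnegative curvature. Bittencourt and Ferreira [9] treat inexact steps.

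Those results require an invertible derivative, which the symmetry of rotation averaging rules out on $\mathrm{SO}(d)^n$. We borrow the comparison from [8] and observe that the same inequality also handles the symmetry. More recently, Zhao *et al.* [10] proved stationarity and conditioning bounds for a different, decentralized approximate Newton method.

### C. Spectral Sparsification and Laplacian Solvers

Sparse spectral approximations of Laplacians can be computed by the method of Spielman and Srivastava [11]. Approximating Schur complements inside a linear solver is the approach of [12], [13], on which [1] builds. Our Lemma 1 is the standard estimate for a preconditioned Richardson step. We include proofs of the linear algebra for completeness and claim no novelty for it.

## III. Problem Formulation

Let $G=(\mathcal V,\mathcal E)$ be a connected graph with $n\ge2$ vertices. Each edge carries a weight $\kappa_{ij}>0$ and a measurement $\widetilde R_{ij}\in\mathrm{SO}(d)$ of $\underline R_i^\top\underline R_j$, where $\underline R$ is the ground truth.

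**Problem 1** (Rotation Averaging). Minimize over $R\in\mathrm{SO}(d)^n$ the cost

$$f(R)\triangleq\sum_{(i,j)\in\mathcal E}\kappa_{ij}\,\varphi(R_i\widetilde R_{ij},R_j),$$

where $\varphi(A,B)$ is either $\frac12\mathbf d(A,B)^2$ (geodesic) or $\frac12\|A-B\|_F^2$ (chordal).

The cost is constant on each class $[R]\triangleq\{(QR_1,\dots,QR_n):Q\in\mathrm{SO}(d)\}$. Given a global minimizer $R^\star$, we measure error by

$$D(R)\triangleq\mathbf d([R],[R^\star])=\min_{R'\in[R^\star]}\mathbf d(R,R').$$

This is the usual formula for the quotient distance used in [1]; see, e.g., [6, Sec. 5.1].

## IV. The Laplacian Approximation of the Hessian

Let $\mathcal N\triangleq\{v\in\mathbb R^{pn}:v_1=\dots=v_n\}$ be the space of updates that act as a common rotation. Let $P$ be the orthogonal projection onto $\mathcal H\triangleq\mathcal N^\perp$, the space of zero-mean updates. Using ordinary derivatives in $v$, define

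$$h(v;R)\triangleq f(\mathrm{Exp}(v)R),\qquad g(R)\triangleq\nabla h(0;R),\qquad H(R)\triangleq P\,\nabla^2h(0;R)\,P.$$

Since $h(\cdot\,;R)$ is constant on $\mathcal N$, we have $g(R)\in\mathcal H$. Let $L$ be the Laplacian of $G$ with weights $w_{ij}=\kappa_{ij}$ for the geodesic cost and $w_{ij}=2\kappa_{ij}$ for the chordal cost.

**Theorem 1** (Hessian approximation; cf. [1, Theorem 1]). *Fix the weighted graph and the cost. For every $\delta>0$ there are $\bar\theta,r>0$ with the following property. Suppose that*

$$\mathbf d(\widetilde R_{ij},\underline R_i^\top\underline R_j)\le\bar\theta\quad\text{for all }(i,j)\in\mathcal E. \tag{2}$$

*Then, on the open ball of radius $r$ about any global minimizer, $f$ is smooth and $H(R)\approx_\delta L\otimes I_p$.*

The proof is in Appendix I. Every point of $[R^\star]$ is a global minimizer, so the conclusion holds wherever $D(R)<r$. As in [1], put $\mu_H\triangleq e^{-\delta}\lambda_2(L)$, $L_H\triangleq e^\delta\lambda_n(L)$ and $\kappa_H\triangleq L_H/\mu_H$. Then

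$$\mu_H\|y\|^2\le\|y\|_{H(R)}^2\le L_H\|y\|^2\qquad\text{for } y\in\mathcal H \text{ and } D(R)<r. \tag{3}$$

## V. Algorithms and Performance Guarantees

Both algorithms in this section are those of [1].

### A. The Sparsified Laplacian Solver

The vertices are divided among at least two robots. Let $G_\alpha$ consist of the edges within robot $\alpha$, and $G_c$ of the edges between robots. The endpoints of the latter are the *separators*, indexed by $c$. The other vertices are *interior*, indexed by $f$ collectively and by $\alpha$ for a single robot. The block $L_{ff}=\operatorname{diag}(L_{\alpha\alpha})$ is positive definite, being a proper principal submatrix of the Laplacian of a connected graph. Empty blocks are omitted.

Robot $\alpha$ forms the Schur complement

$$S_\alpha\triangleq L(G_\alpha)_{cc}-L_{c\alpha}L_{\alpha\alpha}^{-1}L_{\alpha c}\succeq0$$

and sends the server a sparse matrix $\widetilde S_\alpha\approx_\epsilon S_\alpha$, where $\epsilon\ge0$. The server stores $\widetilde S\triangleq L(G_c)+\sum_\alpha\widetilde S_\alpha$. Given a right-hand side $B$, the solver returns a solution $X$ of

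$$\widetilde SX_c=B_c-L_{cf}L_{ff}^{-1}B_f,\qquad X_f=L_{ff}^{-1}(B_f-L_{fc}X_c). \tag{4}$$

**Theorem 2** (Solver guarantee; cf. [1, Theorem 2]). *There is a matrix $\widetilde L\approx_\epsilon L$, independent of $B$, such that (4) is equivalent to $\widetilde LX=B$.*

The proof is in Appendix II.

### B. Collaborative Rotation Averaging

The rotation averaging algorithm [1, Algorithm 4] computes $\widetilde S$ once. At iteration $k$ it solves (4), taking the $i$th row of $B$ to be $-g_i(R^k)^\top$. It stacks the rows of the solution into a vector $v^k$ and moves to $\mathrm{Exp}(v^k)R^k$.

By Theorem 2, this means $Mv^k=-g(R^k)$, where $M\triangleq\widetilde L\otimes I_p$. The system is solvable because $\ker M=\mathcal N$ and $g(R^k)\in\mathcal H$. As in [1, Theorem 3], we take the solution with $v^k\perp\mathcal N$. The iteration is therefore

$$R^{k+1}=\mathrm{Exp}(v^k)R^k,\qquad v^k=-M^\dagger g(R^k). \tag{5}$$

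**Theorem 3** (Convergence rate). *Assume the noise bound (2) of Theorem 1, and let $R^\star$ be a global minimizer. Put*

$$q\triangleq e^{\delta+\epsilon}-1,\qquad\rho\triangleq\sqrt{\kappa_H}\,q.$$

*Suppose that $\rho<1$, which holds in particular under (1). For every $\sigma\in(\rho,1)$ there is $r'>0$ such that, if $D(R^0)<r'$, iteration (5) is defined for all $k$ and $D(R^{k+1})\le\sigma D(R^k)$. Moreover,*

$$\limsup_{k\to\infty}\frac{\mathbf d([R^{k+1}],[R^\star])}{\mathbf d([R^k],[R^\star])}\le\rho\le\tfrac12\gamma(\delta+\epsilon). \tag{6}$$

If an iterate reaches $[R^\star]$, the sequence stays there and we read the ratio as zero. The proof is in Appendix III-A. It uses (2) only through the conclusion of Theorem 1, so it places no further restriction on the noise.

**Remark 1** (Comparison with the original statement). In [1, Theorem 3], the upper limit in (6) is displayed as equal to $\gamma(\delta+\epsilon)$. The argument given there establishes "$\le$". Since $\gamma(\delta+\epsilon)>0$, the bound (6) shows that literal equality cannot hold. Theorem 3 contains the original theorem with this sign corrected.

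Condition (1) forces $\delta+\epsilon<1/(16\kappa_H)$, because $c(t)^2\ge4t$ by (11) below. Measuring progress by the cost removes $\kappa_H$ from this condition.

**Corollary 1** (A threshold independent of the condition number). *Assume (2), let $R^\star$ be a global minimizer, and suppose that $\delta+\epsilon<\log2$. For every $\sigma\in(q,1)$, if $D(R^0)$ is sufficiently small, then iteration (5) is defined for all $k$ and*

$$D(R^k)\le2\sqrt{\kappa_H}\,\sigma^kD(R^0).$$

The proof is in Appendix III-B. It is not needed for Theorem 3.

**Remark 2** (Sharpness of $\log2$). Take $d=2$, the geodesic cost, and the cycle $1,2,3,4$ with unit weights and identity measurements. There is no noise, so every $\delta>0$ is admissible. Let two robots own $\{1,2\}$ and $\{3,4\}$, and let $\widetilde S_\alpha=e^{-\epsilon}S_\alpha$. For $y=(1,-1,-1,1)$ we have $Ly=2y$ and $\widetilde Ly=2e^{-\epsilon}y$. Hence (5) sends a small vector of angles $sy$ to $(1-e^\epsilon)sy$. At $\epsilon=\log2$, the iterates alternate between $sy$ and $-sy$.

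## VI. Conclusion

At small noise, local linear convergence of sparsified rotation averaging follows from continuity of the Hessian, a Taylor expansion, and nonexpansiveness of the exponential map. As in [1], the noise threshold and the radius of convergence depend on the graph and are not explicit. The result does not cover outliers or full pose graph optimization.

## Appendix I. Analysis of the Hessian

*Proof of Theorem 1.* Define the residuals $E_{ij}\triangleq R_i\widetilde R_{ij}R_j^\top$ and their angles $\theta_{ij}(R)\triangleq\mathbf d(E_{ij},I)=\mathbf d(R_i\widetilde R_{ij},R_j)$. Right invariance of $\varphi$ gives

$$h(v;R)=\Phi(v,E)\triangleq\sum_{(i,j)\in\mathcal E}\kappa_{ij}\,\varphi\big(\mathrm{Exp}(v_i)E_{ij},\mathrm{Exp}(v_j)\big).$$

The function $\Phi$ depends only on the weighted graph and the cost. It is smooth near $(0,E)$ whenever all residual angles are below $\pi$.

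To first order, $\mathrm{Exp}(a)-\mathrm{Exp}(b)$ is $[a-b]_\times$, and $\mathrm{Log}(\mathrm{Exp}(-a)\mathrm{Exp}(b))$ is $b-a$. Thus, when every $E_{ij}=I$, both costs satisfy

$$\Phi(v,I)=\tfrac12\sum_{(i,j)\in\mathcal E}w_{ij}\|v_i-v_j\|^2+O(\|v\|^3).$$

Hence $\nabla_v^2\Phi(0,I)=L\otimes I_p$. By continuity, there is $\eta\in(0,\pi)$ such that

$$\|\nabla^2h(0;R)-L\otimes I_p\|_2\le(1-e^{-\delta})\lambda_2(L)\quad\text{whenever all }\theta_{ij}(R)\le\eta.$$

For such $R$ and nonzero $y\in\mathcal H$, the ratio of $y^\top H(R)y$ to $y^\top(L\otimes I_p)y$ lies between $e^{-\delta}$ and $2-e^{-\delta}\le e^\delta$. Both matrices annihilate $\mathcal N$, so $H(R)\approx_\delta L\otimes I_p$.

It remains to make the residuals small. At angle $\theta\in[0,\pi]$, the value of $\varphi$ is $\theta^2/2$ or $2-2\cos\theta$, and both lie in $[\theta^2/4,\theta^2]$. For any global minimizer $R^\star$ and any edge,

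$$\tfrac14\kappa_{ij}\,\theta_{ij}(R^\star)^2\le f(R^\star)\le f(\underline R)\le\bar\theta^2\sum_{e\in\mathcal E}\kappa_e.$$

Choose $\bar\theta$ small enough that this forces every $\theta_{ij}(R^\star)\le\eta/2$, and let $r=\eta/4$. If $\mathbf d(R,R^\star)<r$, the triangle inequality gives $\theta_{ij}(R)\le\eta/2+2r=\eta$. ∎

## Appendix II. Analysis of the Laplacian Solver

*Proof of Theorem 2.* Put $S\triangleq L(G_c)+\sum_\alpha S_\alpha=L_{cc}-L_{cf}L_{ff}^{-1}L_{fc}$ and

$$T\triangleq\begin{bmatrix}L_{ff}\\L_{cf}\end{bmatrix}L_{ff}^{-1}\begin{bmatrix}L_{ff}&L_{fc}\end{bmatrix}\succeq0.$$

Then $L=T+\operatorname{diag}(0,S)$. Define $\widetilde L\triangleq T+\operatorname{diag}(0,\widetilde S)$. Comparing the positive semidefinite summands one at a time gives $\widetilde L\approx_\epsilon L$.

The first block row of $\widetilde LX=B$ is the second equation of (4). Subtracting $L_{cf}L_{ff}^{-1}$ times this row from the second block row gives the first equation of (4). This row operation is reversible. ∎

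## Appendix III. Convergence Analysis

### A. Proof of Theorem 3

By Theorem 1, $h(u;R)$ is smooth near the compact set where $D(R)\le r/3$ and $\|u\|\le r/3$. Its third derivatives in $u$ are bounded on that set, so the $O(\cdot)$ constants below do not depend on $R$.

Let $D(R)\le r/3$, and write $g=g(R)$, $H=H(R)$, $v=-M^\dagger g$ and $R^+=\mathrm{Exp}(v)R$. Write a point of $[R^\star]$ nearest to $R$ as $\mathrm{Exp}(x)R$ with $\|x\|=D(R)$. Applying Lemma 2 (Appendix IV) at each vertex gives

$$D(\mathrm{Exp}(u)R)\le\|x-u\|\qquad\text{for all }u\in\mathbb R^{pn}. \tag{7}$$

Take $u=x-Px\in\mathcal N$. A common rotation does not change $D$, so (7) reads $\|x\|\le\|Px\|$. Hence $x\in\mathcal H$.

The vector $x$ minimizes $h(\cdot\,;R)$. Since $Pg=g$ and $Px=x$, Taylor's theorem gives

$$0=P\,\nabla h(x;R)=g+Hx+O(\|x\|^2),\qquad\text{so}\qquad v=M^\dagger Hx+O(\|x\|^2). \tag{8}$$

Theorems 1 and 2 give $H\approx_{\delta+\epsilon}M$. By (8), (3) and Lemma 1 (Appendix IV),

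$$\|x-v\|_H\le q\|x\|_H+O(\|x\|^2). \tag{9}$$

Now take $u=v$ in (7). Both $x$ and $v$ lie in $\mathcal H$, so (3) and (9) yield a constant $C>0$ with

$$D(R^+)\le\|x-v\|\le\rho\,D(R)+C\,D(R)^2. \tag{10}$$

Let $r'=\min\{r/3,(\sigma-\rho)/C\}$. If $D(R^0)<r'$, induction using (10) shows that $D(R^k)<r'$ and $D(R^{k+1})\le\sigma D(R^k)$ for all $k$. Thus $D(R^k)\to0$, and dividing (10) by $D(R^k)$ gives the first inequality in (6). The second follows from

$$c(t)^2=(e^t-1)^2+4\sinh t. \tag{11}$$

This identity also shows that (1) implies $\rho<1$. ∎

### B. Proof of Corollary 1

Estimates (7)–(10) did not use $\rho<1$, and we keep their notation. Let $\Delta(R)\triangleq f(R)-f(R^\star)$. We have $\nabla h(x;R)=0$, $\nabla^2h(x;R)=\nabla^2h(0;R)+O(\|x\|)$ and $v=O(\|x\|)$. For small $\|x\|$, expanding $h(\cdot\,;R)$ about $x$ and evaluating at $0$ and at $v$ gives

$$\Delta(R)=\tfrac12\|x\|_H^2+O(\|x\|^3),\qquad\Delta(R^+)=\tfrac12\|x-v\|_H^2+O(\|x\|^3).$$

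By (3), (9), (10) and $\sigma>q$, there are $r_1\in(0,r/3]$ and $K\ge1$ such that $D(R)\le r_1$ implies

$$\tfrac14\mu_HD(R)^2\le\Delta(R)\le L_HD(R)^2,\qquad\Delta(R^+)\le\sigma^2\Delta(R),\qquad D(R^+)\le KD(R).$$

Suppose that $D(R^0)\le r_1/(2K\sqrt{\kappa_H})$. If $D(R^j)\le r_1$ for all $j\le k$, then $\Delta(R^k)\le\sigma^{2k}\Delta(R^0)$. Therefore

$$D(R^k)\le2\sqrt{\kappa_H}\,\sigma^kD(R^0)\le r_1/K.$$

It follows that $D(R^{k+1})\le r_1$, which completes the induction. ∎

## Appendix IV. Auxiliary Lemmas

Both lemmas are standard.

**Lemma 1.** *If $A,M\succeq0$ and $A\approx_tM$ with $t\ge0$, then $\|y-M^\dagger Ay\|_A\le(e^t-1)\|y\|_A$ for every $y$.*

*Proof.* The component of $y$ in the common kernel affects neither side. Restrict to the orthogonal complement, where both matrices are positive definite. There $M^{-1}A$ is self-adjoint for the inner product defined by $A$. Each of its eigenvalues has the form $z^\top Az/z^\top Mz\in[e^{-t},e^t]$, and so is within $e^t-1$ of one. ∎

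**Lemma 2.** *For all $a,b\in\mathbb R^p$, we have $\mathbf d(\mathrm{Exp}(a),\mathrm{Exp}(b))\le\|a-b\|$.*

*Proof.* Let $A(s)=[a+s(b-a)]_\times$ for $s\in[0,1]$. Duhamel's formula for the derivative of the matrix exponential gives

$$\frac{d}{ds}e^{A(s)}=\int_0^1e^{\tau A(s)}\,[b-a]_\times\,e^{(1-\tau)A(s)}\,d\tau.$$

The exponentials are orthogonal, so this derivative has Frobenius norm at most $\sqrt2\,\|b-a\|$. The curve $e^{A(s)}$ joins $\mathrm{Exp}(a)$ to $\mathrm{Exp}(b)$ and therefore has length at most $\|b-a\|$. ∎
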